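\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{The Computational Price of an Unknown Monitoring Density\\ in Current Status Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With current status data a failure time is never seen; one only learns whether it precedes a random monitoring time. Kernel machines for such data estimate the conditional expectation of the failure time by dividing by the conditional density of the monitoring time. We determine what is lost when this density is unknown and, apart from upper and lower bounds, arbitrary. We assume that the conditional quantiles are linear in $d$ features and that the failure time density is $s$-H\"older in time. Statistically, nothing is lost: the rate $\sqrt{d/n}$ is attained for every $s$. In polynomial time, we attain the rate $n^{-\alpha(s)}$ up to a polynomial factor in $d$, where $\alpha(s)=\min\{1/2,(1+s)^2/(3+2s)\}$. We prove that no larger exponent is attainable in polynomial time if the continuous learning with errors problem is hard. Under that assumption, root-$n$ estimation in polynomial time is possible exactly when $s\ge(\sqrt3-1)/2$. Without smoothness, the best polynomial-time rate is $(d/n)^{1/3}$, up to factors $n^{o(1)}$.
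\end{abstract}

\section{Introduction}

The purpose of this paper is to find out how accurately, and at what computational cost, the conditional expectation of a failure time can be learned from current status data when the monitoring mechanism is unknown. One would like a learning method to converge at the optimal rate, to need no model for the monitoring times, and to run in polynomial time. We show that any two of these properties can be had together, and we identify the exact smoothness of the failure time distribution at which all three become compatible.

In a current status study, a subject with covariates $Z$ is examined once, at a time $C$, and the record shows only whether the failure time $T$ has already passed. Serological surveys and tumor experiments with sacrifice are standard examples. In a designed experiment the conditional density $g(c|z)$ of $C$ is chosen by the investigator. In an observational study it is not, and it may depend on many covariates in an irregular way.

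One family of methods relies on the identity $E[\one\{T>C\}/g(C|Z)\mid Z]=E[T|Z]$; see \citet{LR98} and, for binary choice models, \citet{Lew00}. \citet{TG15} built a convex loss on this identity and proposed a kernel machine, the KM-CSD. Their theory covers a known $g$, and an unknown smooth $g$ that does not depend on the covariates. They suggested conditional density estimation for the general case, and left open the construction of an augmented kernel machine with a convex objective. The doubly robust estimators of \citet{ALR05} require an adequate estimate of either $g$ or the conditional law of $T$.

A second family restricts the law of $T$ and leaves $g$ unspecified. For linear regression with independent errors in fixed dimension, root-$n$ estimators are given by \citet{GH18}. Linear quantile regression, which allows the shape of the distribution to change with the covariates, was studied for current status data by \citet{OZC16}. At a single quantile level it is a case of the model of \citet{Man85}. The rate there is $n^{-1/3}$ \citep{KP90}, it becomes $(d/n)^{1/3}$ in growing dimension \citep{MBR21}, and it improves when both densities are smooth \citep{Hor92}. \citet{Vol20} treated a continuum of levels. These estimators optimize nonconvex criteria, and the results do not determine the rate for the conditional expectation.

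We work in the linear quantile model and impose no smoothness on $g$. Let $s\in[0,1]$ be the H\"older exponent of the failure time density, and put
\begin{equation}\label{eq:alpha}
\nu=1+s,\qquad \alpha(s)=\min\Big\{\frac12,\ \frac{\nu^2}{2\nu+1}\Big\}.
\end{equation}
Our results on the optimal error are summarized below. The lower bounds in the last row assume that continuous learning with errors (CLWE) is hard. Everything else is unconditional.
\begin{center}
\begin{tabular}{lcc}
\hline
 & rate for $s=0$ & exponent of $1/n$ for $s\in[0,1]$\\
\hline
$g$ known, polynomial time & $(d/n)^{1/2}$ & $1/2$\\
$g$ unknown, unrestricted time & $(d/n)^{1/2}$ & $1/2$\\
$g$ unknown, polynomial time & $(d/n)^{1/3}n^{o(1)}$ & $\alpha(s)$\\
\hline
\end{tabular}
\end{center}

The exponent has the following explanation. The indicators locate each quantile surface to an accuracy of about $r=n^{-\nu/(2\nu+1)}$. Suppose that the failure time distribution and the monitoring density oscillate together, parallel to these surfaces, with a wavelength slightly shorter than $r$. The monitoring times then favor the crests of the distribution function, which creates a bias of the size of the amplitude, and smoothness allows an amplitude of $r^{\nu}$. An exhaustive search can detect the oscillation from the monitoring times. We show that a polynomial-time method cannot, and that every larger source of bias can be removed in polynomial time.

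Several of our tools come from elsewhere. Replacing inverse probabilities by balancing weights is the idea of kernel mean matching \citep{HSG06} and of augmented minimax linear estimation \citep{HW21}, and our second-order correction is in the spirit of \citet{RLTV08}. Our pilot estimator is a recursion of the type of \citet{RM51}, localized to a band as in work on noisy halfspaces \citep{DKTZ20}. Correlated perturbations of the design and the response go back to \citet{RR97}. CLWE was introduced by \citet{BRST21} and has been used for lower bounds in learning theory by \citet{SZB21} and \citet{Tie23}, among others. \citet{VPHK26} give evidence of computational gaps for data that are missing not at random; here, in contrast, the censoring is ignorable.

The main contribution of this work is the exponent \eqref{eq:alpha}, with an estimator that attains it and a matching reduction. To our knowledge, no gap between statistical and polynomial-time rates was previously known for current status data. The reduction has to cope with the fact that the indicators leak information about the CLWE secret, and we prove a general lemma for this purpose.

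Section~\ref{sec:prelim} gives the setting, Section~\ref{sec:methods} the estimators, and Section~\ref{sec:theory} the results. Section~\ref{sec:conclusion} concludes. Computational details and all proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

We first describe the statistical model, and then the model of computation.

We observe $n$ independent copies of $(Z,C,\Delta)$, where $\Delta=\one\{T\le C\}$ and time is scaled so that $T,C\in[0,1]$. The vector $Z$ takes values in $\mathcal Z\subset\mathbb R^d$. It may be the feature vector of any kernel of rank $d$, so that the reproducing kernel Hilbert space consists of the functions $z\mapsto\ip bz$. Write $F(\cdot|z)$, $f(\cdot|z)$ and $Q(\cdot|z)$ for the conditional distribution function, density and quantile function of $T$. Fix $\kappa\in(0,1/5]$ and $s\in[0,1]$. Let $\mathcal P_{d,s}$ be the set of laws that satisfy the following for all $z\in\mathcal Z$.
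\begin{enumerate}
\item[(A1)] Given $Z$, the variables $C$ and $T$ are independent.
\item[(A2)] On $[0,1]$, both $g(\cdot|z)$ and $f(\cdot|z)$ take values in $[\kappa,1/\kappa]$.
\item[(A3)] $\|z\|^2\le d$, and $\Sigma=E[ZZ^\top]$ satisfies $\kappa I\preceq\Sigma\preceq I/\kappa$.
\item[(A4)] $Q(u|z)=\ip{\theta(u)}z$ for some function $\theta:[0,1]\to\mathbb R^d$.
\item[(A5)] $|f(t|z)-f(t'|z)|\le|t-t'|^s/\kappa$ for all distinct $t,t'\in[0,1]$.
\end{enumerate}
When $s=0$, Assumption (A5) follows from (A2). The letter $K$ denotes a positive constant that depends only on $\kappa$ and $s$, and may change from line to line.

By (A4), $E[T|Z]=\ip\beta Z$ with $\beta=\int_0^1\theta(u)\,du$. The excess quadratic risk of the decision function $\ip b\cdot$ is $(b-\beta)^\top\Sigma(b-\beta)$, so we measure error by $\|b-\beta\|$. Assumption (A3) gives
\begin{equation}\label{eq:norms}
\sqrt\kappa\,\|b\|\le\sup_{z\in\mathcal Z}|\ip bz|\le\sqrt d\,\|b\|.
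\end{equation}
Hence $\beta$ and every $\theta(u)$ lie in the ball of radius $\kappa^{-1/2}$. We always project the final estimate of $\beta$ onto this ball, and set it to zero if a step of its construction is undefined.

\begin{rem}\label{rem:RR}
Linearity of the conditional expectation alone would not permit uniformly consistent estimation. Following \citet{RR97}, let the law of $Z$ be nonatomic, let $\sigma(z)$ consist of independent fair signs on the cells of a partition of $\mathcal Z$, and for a small constant $a$ put
\[
g(c|z)=1+\tfrac12\sigma(z)\sin2\pi c,\qquad F^\pm(c|z)=c\pm a\big(\sigma(z)\sin2\pi c-\tfrac12\sin^22\pi c\big).
\]
The conditional expectations are the constants $1/2\pm a/4$. Averaged over the sign, however, $g$ equals $1$ and $gF^\pm$ equals $c$. The two mixtures therefore agree unless two observations share a cell, which is arbitrarily unlikely for a fine partition.
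\end{rem}

An estimator runs in polynomial time if it is computed by a possibly randomized algorithm in time polynomial in $n$ and $d$. In particular, it reads polynomially many digits of the data.

\begin{defn}\label{def:attain}
An exponent $\alpha$ is \emph{attainable in polynomial time} at smoothness $s$ if there are a polynomial-time estimator $\hat\beta$ and a constant $A$ such that $\sup_{\mathcal P_{d,s}}E\|\hat\beta-\beta\|\le Ad^An^{-\alpha}$ for all $n$ and $d$.
\end{defn}

Let $w$ be uniform on the sphere of radius $\sqrt k$ in $\mathbb R^k$. Given $w$, CLWE samples are independent pairs $(y,\zeta)$ with
\[
y\sim N(0,I_k),\qquad\zeta=\ip wy+e\pmod 1,\qquad e\sim N\big(0,(\log2)/(2\pi^2)\big),
\]
where $e$ is independent of $y$. In null samples, $\zeta$ is uniform on $[0,1)$ and independent of $y$. A quantity is \emph{negligible} if it is $O(k^{-R})$ for every $R$. Our hardness assumption is the following.
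\begin{enumerate}
\item[(H)] For every family of Boolean circuits of size polynomial in $k$, the acceptance probabilities on polynomially many CLWE samples and on equally many null samples differ by a negligible amount.
\end{enumerate}
In the normalization of \citet{BRST21}, the frequency is $\sqrt{2\pi k}$ and the noise width is $\sqrt{(\log2)/\pi}$. They show that, for polynomially bounded frequency at least $2\sqrt k$ and constant noise width below one, an efficient distinguisher yields an efficient quantum algorithm that approximates worst-case lattice problems within polynomial factors. See \citet{GVV22} for classical reductions. Assumption (H) is the circuit version of the resulting hardness conjecture. It is used only in Theorem~\ref{thm:hard} and Corollary~\ref{cor:main}.

\section{Kernel Machines without the Monitoring Density}\label{sec:methods}

We define three estimators. The first replaces the inverse density in the KM-CSD by balancing weights. The second integrates estimated quantiles. The third uses the quantile estimates to reduce balancing to a convex quadratic program.

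\subsection{Balancing Weights}

For $\omega\in[0,1/\kappa]^n$, let $\hat\beta(\omega)$ be the least squares coefficient of $\omega_i(1-\Delta_i)$ on $Z_i$. The weights $\omega_i^*=1/g(C_i|Z_i)$ give the unpenalized KM-CSD. When $g$ is unknown, let $\hat\beta_{\rm bal}=\hat\beta(\hat\omega)$, where $\hat\omega$ minimizes
\[
\mathcal I(\omega)=\sup_{b\in\mathbb R^d}\Big\|\frac1n\sum_{i=1}^nZ_i\Big(\omega_i\one\{C_i<\ip b{Z_i}\}-[\ip b{Z_i}]_0^1\Big)\Big\|
\]
over $[0,1/\kappa]^n$, and $[t]_0^1$ is the point of $[0,1]$ nearest to $t$. Evaluating $\mathcal I$ involves a search over halfspaces.

\subsection{A Recursion for the Quantiles}\label{sec:rec}

Suppose that $n\ge d$. Put $h=\frac12(d/n)^{1/3}$, let $\pi(t)$ be the point of $[h,1-h]$ nearest to $t$, and for $u\in[0,1]$ define
\[
\ell_u(t;C,\Delta)=t-\pi(t)+\frac{\Delta-u}{2h}\one\{|C-\pi(t)|\le h\}.
\]
Starting from $b_0(u)=0$, compute
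\begin{equation}\label{eq:rec}
b_i(u)=b_{i-1}(u)-\eta_i\,\ell_u\big(\ip{b_{i-1}(u)}{Z_i};C_i,\Delta_i\big)Z_i,\qquad\eta_i=\frac4{\kappa^3(i+i_0)},
\end{equation}
where $i_0=\lceil32d/\kappa^5\rceil$. Set $\hat\beta_{\rm rec}=n^{-1}\sum_{j=1}^nb_n(j/n)$.

\subsection{An Augmented Kernel Machine}\label{sec:aug}

Let $s>0$. Divide the data into three parts of size $N=\lfloor n/3\rfloor$. For this estimator put $J=\lceil n^{1/(2\nu+1)}\rceil$, $h=1/J$ and $u_j=jh$. The \emph{interpolant} of vectors $\vartheta_1,\dots,\vartheta_{J-1}$ is the function of $(u,z)$ that is piecewise linear in $u$ and takes the values $0,\ip{\vartheta_1}z,\dots,\ip{\vartheta_{J-1}}z,1$ at $u_0,\dots,u_J$.

\emph{Stage 1.} Divide the first part into $2\lceil8\log n\rceil+1$ groups of equal size. For $1\le j<J$, run \eqref{eq:rec} at level $u_j$ on each group, with the bandwidth of Section~\ref{sec:rec} for that sample size. Let $\tilde\theta_j$ be the coordinatewise median of the results. Let $\tilde Q$ be the interpolant of these vectors, and let $\tilde F(\cdot|z)$ be the inverse of $\tilde Q(\cdot|z)$.

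\emph{Stage 2.} On the second part put $\tilde U_i=\tilde F(C_i|Z_i)$. For $1\le j<J$, define vectors in $\mathbb R^{2d}$ by
\[
V_{ij}=\one\{|\tilde U_i-u_j|\le h\}\Big(Z_i,\frac{\tilde U_i-u_j}hZ_i\Big),\qquad X_{ij}=\Big(Z_i,\frac{\Delta_i-u_j}hZ_i\Big),
\]
and solve the linear system $\sum_iV_{ij}(C_i-\ip\gamma{X_{ij}})=0$ for $\gamma$. This is an instrumental variable regression, obtained by linearizing the identity $Q(F(C|Z)|Z)=C$. Let $\hat\theta_j$ consist of the first $d$ coordinates of the solution. Let $\hat Q$ be the interpolant of these vectors, with inverse $\hat F$.

\emph{Stage 3.} Cut $[0,1]$ into $L=J\lceil\sqrt n/J\rceil$ equal intervals $I_1,\dots,I_L$, and let $\lambda_l(z)$ be the slope of $\hat Q(\cdot|z)$ on $I_l$. On the third part put $\hat U_i=\hat F(C_i|Z_i)$ and
\[
\Gamma_l(\omega)=\frac1N\sum_i\frac{Z_i^{\otimes3}}{\lambda_l(Z_i)^2}\Big(\omega_i\one\{\hat U_i\in I_l\}-\frac{\lambda_l(Z_i)}L\Big).
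\]
Let $\hat\omega$ minimize $\sum_l\|\Gamma_l(\omega)\|^2$ over $[0,1/\kappa]^N$ to within $1/n$, where tensors carry the Euclidean norm. This is kernel mean matching with the cubed kernel $\ip z{z'}^3$. Finally, $\hat\beta_{\rm aug}$ is the least squares coefficient on $Z_i$ of the augmented responses
\[
Y_i=\int_0^1\hat Q(u|Z_i)\,du-\hat\omega_i(\Delta_i-\hat U_i).
\]

Both $\hat\beta_{\rm rec}$ and $\hat\beta_{\rm aug}$ run in polynomial time; see Appendix~\ref{app:comp}.

\section{Theoretical Results}\label{sec:theory}

We begin with the benchmark in which computation is free. We then give upper and lower bounds for polynomial-time estimators, and combine them to obtain the exact exponent.

\subsection{Case I -- Computing Time is Unrestricted}

\begin{thm}\label{thm:stat}
If $n\ge Kd\log(2d)$, then
\[
\sup_{\mathcal P_{d,0}}E\|\hat\beta_{\rm bal}-\beta\|\le K\sqrt{d/n},
\]
and the same bound holds for $\hat\beta(\omega^*)$. Conversely, if $n\ge d$, every estimator has expected error at least $K^{-1}\sqrt{d/n}$ under some law in $\mathcal P_{d,s}$ with $g\equiv1$.
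\end{thm}

The proof is in Appendix~\ref{app:stat}. Thus knowledge of $g$ has no effect on the minimax rate.

\subsection{Case II -- Computing Time is Polynomial}

\begin{thm}\label{thm:rec}
Let $n\ge d$. Under every law in $\mathcal P_{d,0}$,
\[
\sup_{u\in[0,1]}E\|b_n(u)-\theta(u)\|^2\le K(d/n)^{2/3}\qquad\text{and}\qquad E\|\hat\beta_{\rm rec}-\beta\|\le K(d/n)^{1/3}.
\]
\end{thm}

\begin{thm}\label{thm:aug}
Let $s\in(0,1]$. For all $n$ and $d$,
\[
\sup_{\mathcal P_{d,s}}E\|\hat\beta_{\rm aug}-\beta\|\le Kd^K\big(n^{-1/2}+n^{-\nu^2/(2\nu+1)}\big).
\]
\end{thm}

These theorems are proved in Appendices~\ref{app:rec} and~\ref{app:aug}.

For the lower bound we generate the monitoring times from CLWE samples. The indicators cannot be generated in the same way, because their law depends on the secret through the quantile surfaces. The next lemma shows that if this dependence is weak, an efficient test sees only its low-order moments. It does not require the perturbation to be simulated.

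\begin{lem}\label{lem:leak}
Let $P_0$ be a probability measure, let $v$ be a random parameter, and let $P_v$ be probability measures with densities $g_v\ge1/2$ with respect to $P_0$. Let the functions $S_v$ satisfy $\int S_v\,dP_0=0$ and $m\|S_v\|_\infty^2\le\delta\le1/4$. Let $\mathcal T$ be a $\{0,1\}$-valued function of $X_1,\dots,X_m$. Consider the tests obtained by fixing some arguments of $\mathcal T$, and the products of two copies of such a test on disjoint samples. Suppose that the expectation of each of them changes by at most $\varepsilon$ when samples from $P_0$ are replaced by samples from $P_v$ with a common random $v$. Then, for every integer $M\ge1$,
\[
\bigg|\int\mathcal T\cdot\Big\{E_v\prod_{i=1}^m(g_v+S_v)(X_i)-\sum_{|A|\le M}E_v\prod_{i\in A}S_v(X_i)\Big\}\,dP_0^{m}\bigg|\le(2\delta)^{M/2}+(m+1)^M\sqrt{3\varepsilon},
\]
where $A$ ranges over subsets of $\{1,\dots,m\}$.
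\end{lem}

The proof, in Appendix~\ref{app:leak}, combines an orthogonal expansion with the device of running a distinguisher twice \citep{BDK11,DY13}.

\begin{thm}\label{thm:hard}
Assume (H). Fix $s\in[0,1]$ and $\epsilon\in(0,1/2)$, and let $d=d_n$ satisfy $n^\epsilon\le d\le n^{1-\epsilon}$. For every polynomial-time estimator $\hat\beta$ and all sufficiently large $n$, there is a law $P\in\mathcal P_{d,s}$ such that
\[
P\Big(\|\hat\beta-\beta\|\ge n^{-\epsilon}(d/n)^{\nu^2/(2\nu+1)}\Big)\ge\frac13.
\]
This remains true if the law of $Z$ is known, and if only the scalar $E[T]$ is to be estimated.
\end{thm}

The proof is in Appendix~\ref{app:hard}. For $s=0$, the bound matches Theorem~\ref{thm:rec} in both $d$ and $n$, up to the factor $n^{-\epsilon}$. For general $s$ we obtain our main result.

\begin{cor}\label{cor:main}
Assume (H). For every $s\in[0,1]$, the largest exponent attainable in polynomial time is
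\[
\alpha(s)=\min\Big\{\frac12,\ \frac{(1+s)^2}{3+2s}\Big\}.
\]
In particular, the exponent $1/2$ is attainable in polynomial time if and only if $s\ge(\sqrt3-1)/2$.
\end{cor}

The proof is in Appendix~\ref{app:cor}.

\section{Concluding Remarks}\label{sec:conclusion}

In the linear quantile model, knowing the monitoring density improves the rate of convergence only through computation. Below the smoothness $(\sqrt3-1)/2$, and assuming (H), no polynomial-time procedure recovers the rate available with known $g$, whether it uses density estimation, augmentation or balancing. From that smoothness on, a kernel machine computed from a recursion, linear systems and one convex program converges at the root-$n$ rate, up to a polynomial factor in $d$, for every $g$ that satisfies (A2).

Several questions remain. First, for $s>0$ we have determined the exponent of $n$, but not the best power of $d$. Second, our estimators use $\kappa$ and $s$, and our upper bounds concern kernels of finite rank. Adaptation and kernels of infinite rank need further work. Third, the lower bound is a worst-case statement for growing $d$, and it would be useful to know which weak restrictions on $g$ remove it. Finally, the same questions arise for interval censoring with several examinations.

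\appendix
\section*{Appendix}

\section{Computation of the Estimators}\label{app:comp}

One run of \eqref{eq:rec} takes $O(nd)$ arithmetic operations, and Stage 2 solves $J-1$ linear systems of size $2d$. In computing $\hat\beta_{\rm aug}$ we return zero if a slope of $\tilde Q$ or $\hat Q$ at an observed $Z_i$ lies outside $[\kappa/4,4/\kappa]$, or if one of the normalized matrices $A_j$ and $\hat\Sigma$ of Appendix~\ref{app:aug} has a singular value below $\kappa^3/12$. On the events used in the proof, these checks are passed with a constant margin. The objective in Stage 3 is then a convex quadratic with polynomially bounded coefficients on a box. Projected gradient descent minimizes it to within $1/n$ in polynomially many steps, without using the indicators of the third part.

Apart from these checks, the only discontinuous operations are comparisons of some $C_i$ with thresholds determined by $Z_i$ and by other observations. Since $g\le1/\kappa$, the probability that any of them is within $2^{-n}$ of a tie is exponentially small. Polynomially many digits of precision therefore suffice.

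\section{Proofs}

Let $\hat\Sigma$ be the empirical second moment matrix of the covariates used in a least squares fit. By (A3) and the matrix Chernoff inequality \citep{Tro12},
\begin{equation}\label{eq:chernoff}
P\big(\tfrac\kappa2I\preceq\hat\Sigma\preceq\tfrac2\kappa I\big)\ge1-2d\exp\{-n/(Kd)\}.
\end{equation}
Because of the final projection, an exceptional event contributes at most $K$ times its probability to the expected error. Elsewhere it suffices to bound the error before projection.

\subsection{Proof of Theorem~\ref{thm:stat}}\label{app:stat}

\begin{proof}
Let $\omega\in[0,1/\kappa]^n$ be a function of $(Z_i,C_i)_{i\le n}$. Since $1-F(c|z)=\int_0^1\one\{c<Q(u|z)\}\,du$,
\begin{align*}
\hat\Sigma(\hat\beta(\omega)-\beta)={}&\frac1n\sum_iZ_i\omega_i\big(F(C_i|Z_i)-\Delta_i\big)\\
&+\int_0^1\frac1n\sum_iZ_i\big(\omega_i\one\{C_i<Q(u|Z_i)\}-Q(u|Z_i)\big)\,du.
\end{align*}
Given $(Z_i,C_i)_{i\le n}$, the summands of the first term are independent and centered, so its squared norm has expectation at most $d/(\kappa^2n)$. By (A4), the second term has norm at most $\mathcal I(\omega)$. As $\mathcal I(\hat\omega)\le\mathcal I(\omega^*)$, it remains to bound $\mathcal I(\omega^*)$.

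Condition on the covariates and put $\sigma^2=n\|\hat\Sigma\|/\kappa^2$. For a unit vector $a$, let
\[
W_a=\sup_b\sum_i\ip a{Z_i}\Big(\omega_i^*\one\{C_i<\ip b{Z_i}\}-[\ip b{Z_i}]_0^1\Big).
\]
The summands are independent and centered, and $\sum_i\ip a{Z_i}^2\omega_i^{*2}\le\sigma^2$. The sets $\{(z,c):c<\ip bz\}$ have VC dimension at most $d+1$. Apply the covering bound of \citet{Hau95} to the measure with masses proportional to $\ip a{Z_i}^2\omega_i^{*2}$. It shows that the vectors $(\ip a{Z_i}\omega_i^*\one\{C_i<\ip b{Z_i}\})_{i\le n}$ have a Euclidean $\delta\sigma$-net of size at most $(K/\delta)^{Kd}$ for $0<\delta\le1$. Symmetrization and Dudley's entropy integral give $EW_a\le K\sigma\sqrt d$. By the bounded differences inequality, $W_a-EW_a$ is sub-Gaussian with variance factor $\sigma^2$.

Now $n\mathcal I(\omega^*)\le2\max_aW_a$, where the maximum is over a $1/2$-net of the unit sphere with at most $5^d$ points. Hence
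\[
E[\mathcal I(\omega^*)\mid Z_1,\dots,Z_n]\le K\big(\|\hat\Sigma\|\,d/n\big)^{1/2}.
\]
The exceptional probability in \eqref{eq:chernoff} is at most $K\sqrt{d/n}$ when $n\ge Kd\log(2d)$. This proves both upper bounds.

For the lower bound, let $Z$ be uniform on $\{\sqrt d\,\mathbf e_1,\dots,\sqrt d\,\mathbf e_d\}$, where the $\mathbf e_j$ are the coordinate vectors. Let $g\equiv1$ and $f(t|\sqrt d\,\mathbf e_j)=1+\sigma_j\rho(2t-1)$, with $\sigma_j=\pm1$ and $\rho=\frac14\sqrt{d/n}$. These laws belong to $\mathcal P_{d,s}$, and $\beta_j=(1/2+\sigma_j\rho/6)/\sqrt d$. Changing one sign gives a Kullback--Leibler divergence of at most $Kn\rho^2/d\le K$ between the laws of the samples, even if $T$ is observed. By Assouad's lemma, for some choice of signs the number $H$ of signs misidentified by rounding $\hat\beta$ has expectation at least $d/K$. Finally, $\|\hat\beta-\beta\|\ge(\rho/6)\sqrt{H/d}\ge\rho H/(6d)$.
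\end{proof}

\subsection{Proof of Theorem~\ref{thm:rec}}\label{app:rec}

\begin{proof}
Fix $u$, $z$ and $t\in\mathbb R$, and put $q=Q(u|z)$. We have $|\pi(q)-q|\le h$. Thus, for $|c-\pi(t)|\le h$,
\[
F(c|z)-u=F(\pi(t)|z)-F(\pi(q)|z)+O(h).
\]
Integrating against $g(c|z)/(2h)$ and using (A2) gives
\[
E[\ell_u(t;C,\Delta)\mid Z=z]=t-\pi(t)+\lambda'\big(\pi(t)-\pi(q)\big)+O(h)
\]
for some $\lambda'\in[\kappa^2,\kappa^{-2}]$. The numbers $t-\pi(t)$ and $\pi(t)-\pi(q)$ never have opposite signs. The right side therefore equals $\lambda(t-q)+O(h)$ for some $\lambda\in[\kappa^2,\kappa^{-2}]$. Also $|t-\pi(t)|\le|t-q|+h$. It follows that
\[
(t-q)E[\ell_u\mid Z=z]\ge\tfrac{\kappa^2}2(t-q)^2-Kh^2,\qquad E[\ell_u^2\mid Z=z]\le4(t-q)^2+K/h.
\]

Let $D_i=E\|b_i(u)-\theta(u)\|^2$. Expanding the square in \eqref{eq:rec}, and using $\|Z_i\|^2\le d$, yields
\[
D_i\le D_{i-1}-\eta_i(\kappa^2-4\eta_id)\,E\ip{b_{i-1}(u)-\theta(u)}{Z_i}^2+K\eta_ih^2+K\eta_i^2d/h.
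\]
Here $4\eta_id\le\kappa^2/2$, and the expectation is at least $\kappa D_{i-1}$. With $j=i+i_0$, the coefficient of $D_{i-1}$ is thus at most $1-2/j$, and
\[
j(j-1)D_i\le(j-1)(j-2)D_{i-1}+Kjh^2+Kd/h.
\]
Summing over $i$ and using $D_0\le1/\kappa$, we obtain
\[
D_n\le K\big(d^2/n^2+h^2+d/(nh)\big)\le K(d/n)^{2/3}.
\]
By (A2) and \eqref{eq:norms}, $\theta$ is $K$-Lipschitz, so $\|n^{-1}\sum_j\theta(j/n)-\beta\|\le K/n$. The bound for $\hat\beta_{\rm rec}$ follows from the triangle inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:aug}}\label{app:aug}

\begin{proof}
Write $x\lesssim y$ for $x\le Kd^Ky$. We may assume that $n\ge(K_0d)^{K_0}$ for a constant $K_0$ as large as we wish, since otherwise the claim follows from the boundedness of the error. Any quantity that is $\lesssim$ a fixed negative power of $n$ may then be taken to be smaller than a given constant. Note that $Nh\asymp h^{-2\nu}$ and $L\asymp\sqrt n$.

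The derivative $Q'(u|z)=1/f(Q(u|z)|z)$ lies in $[\kappa,1/\kappa]$ and is $s$-H\"older in $u$ with constant $K$. The function $\theta(u)=\Sigma^{-1}E[ZQ(u|Z)]$ is differentiable, and by \eqref{eq:norms} its derivative is bounded by $K$ and is $s$-H\"older with constant $K$.

On $\mathcal Z$, the interpolant of $(\vartheta_j)$ equals $\ip{\vartheta(u)}z$, where $\vartheta(u)$ is piecewise linear with nodes $\vartheta_j$, and $\vartheta_0=\theta(0)$, $\vartheta_J=\theta(1)$. For $u\in(u_{j-1},u_j)$ we have
\begin{equation}\label{eq:interp}
\begin{gathered}
\|\vartheta(u)-\theta(u)\|\le Ke_j,\qquad\|\vartheta'(u)-\theta'(u)\|\le Ke_j/h,\\
e_j=h^\nu+\|\vartheta_{j-1}-\theta(u_{j-1})\|+\|\vartheta_j-\theta(u_j)\|.
\end{gathered}
\end{equation}
Call $(\vartheta_j)$ \emph{good} if $\max_j\|\vartheta_j-\theta(u_j)\|\le\kappa h/(4\sqrt d)$. All slopes of a good interpolant lie in $[\kappa/2,2/\kappa]$, for every $z\in\mathcal Z$.

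\emph{Step 1: the pilot.} By Theorem~\ref{thm:rec} and Markov's inequality, each run at level $u_j$ has error at most $K(d\log n/n)^{1/3}$ with probability at least $3/4$. By Hoeffding's inequality, a majority of the runs satisfy this bound except with probability $n^{-2}$. Hence, on an event $\mathcal E_1$ of probability at least $1-1/n$,
\[
\max_j\|\tilde\theta_j-\theta(u_j)\|\lesssim(\log n/n)^{1/3}.
\]
Since $s>0$, there is a $\delta=\delta(s)>0$ with $(\log n/n)^{1/3}+h^\nu\le Khn^{-\delta}$. On $\mathcal E_1$ the pilot is therefore good, and by \eqref{eq:interp} and (A2),
\begin{equation}\label{eq:pilot}
\sup_{c,z}|\tilde F(c|z)-F(c|z)|\le\kappa^{-1}\sup_{u,z}|\tilde Q(u|z)-Q(u|z)|\lesssim hn^{-\delta}.
\end{equation}

\emph{Step 2: the refined quantiles.} Condition on a first part in $\mathcal E_1$. Put $\gamma_j=(\theta(u_j),h\theta'(u_j))$ and
\[
A_j=\frac1{Nh}\sum_iV_{ij}X_{ij}^\top,\qquad W_j=\frac1{Nh}\sum_iV_{ij}\big(C_i-\ip{\gamma_j}{X_{ij}}\big).
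\]
The solution in Stage 2 is $\gamma_j+A_j^{-1}W_j$. Write $V$ and $X$ for generic copies of $V_{ij}$ and $X_{ij}$. Given $Z$, the density of $\tilde U$ on $[0,1]$ lies in $[\kappa^2/2,2/\kappa^2]$. Thus $P(V\ne0)\le Kh$, and for $a,a'\in\mathbb R^d$,
\[
\frac1hE\ip{(a,a')}V^2\ge\frac{\kappa^2}2E\int_{-1}^1\big(\ip aZ+r\ip{a'}Z\big)^2dr\ge\frac{\kappa^3}3\big(\|a\|^2+\|a'\|^2\big).
\]
On $\{V\ne0\}$, inequality \eqref{eq:pilot} gives $\|E[X|Z,C]-V\|\lesssim n^{-\delta}$. Hence $\|EA_j-h^{-1}EVV^\top\|\lesssim n^{-\delta}$, and the least singular value of $EA_j$ is at least $\kappa^3/4$.

The residual
\[
C-\ip{\gamma_j}X=C-Q(u_j|Z)-(\Delta-u_j)Q'(u_j|Z)
\]
is bounded by $K$. With $U=F(C|Z)$, its conditional expectation given $(Z,C)$ is
\[
Q(U|Z)-Q(u_j|Z)-(U-u_j)Q'(u_j|Z).
\]
This is $O(h^\nu)$ on $\{V\ne0\}$, because $|U-u_j|\le2h$ there. So $\|EW_j\|\lesssim h^\nu$.

The summands of $A_j$ are bounded by $Kd/h$, those of $W_j$ by $K\sqrt d$, and they vanish except with probability $Kh$. For each fixed $p\ge3$, Rosenthal's inequality applied to the entries gives
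\[
\big(E\|A_j-EA_j\|^p\big)^{1/p}\lesssim h^{-1}(Nh)^{-1/2}\lesssim h^s,\qquad\big(E\|W_j\|^p\big)^{1/p}\lesssim h^\nu.
\]
Let $\mathcal E_2$ be the event that $\|A_j^{-1}\|\le6/\kappa^3$ for all $j$ and that $(\hat\theta_j)$ is good. By Markov's inequality, its complement has probability $\lesssim Jh^{sp}$, which is $\lesssim1/n$ for a large $p=p(s)$. On $\mathcal E=\mathcal E_1\cap\mathcal E_2$ we have $\|\hat\theta_j-\theta(u_j)\|\le K\|W_j\|$. From now on $e_j$ refers to $(\hat\theta_j)$. We have shown that
\begin{equation}\label{eq:moment}
P(\mathcal E^c)\lesssim1/n,\qquad\max_jE[e_j^3\one_{\mathcal E}]\lesssim h^{3\nu}.
\end{equation}

\emph{Step 3: a quadratic expansion.} Condition on first and second parts in $\mathcal E$. Let $I_l\subset[u_{j-1},u_j]$ have midpoint $u$. Abbreviate $x=\hat Q(u|z)-Q(u|z)$, $Q'=Q'(u|z)$ and $\lambda=\lambda_l(z)$. Assumption (A5) and an algebraic identity give
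\[
F(\hat Q(u|z)|z)-u=\frac x{Q'}+O(|x|^\nu),\qquad\frac1{Q'}=\frac{2\lambda-Q'}{\lambda^2}+\frac{(\lambda-Q')^2}{\lambda^2Q'}.
\]
The product $x(2\lambda-Q')$ is the quadratic form $z^\top M_lz$, where
\[
M_l=\big(\hat\theta(u)-\theta(u)\big)\big(2\hat\theta'(u)-\theta'(u)\big)^\top.
\]
The second factor has norm at most $K$, by \eqref{eq:norms} and the bounds on the slopes, so $\|M_l\|\le Ke_j$. Moreover, $u'\mapsto F(\hat Q(u'|z)|z)-u'$ is $K$-Lipschitz. Using \eqref{eq:interp}, we conclude that whenever $\hat F(c|z)\in I_l$,
\begin{equation}\label{eq:quad}
\Big|F(c|z)-\hat F(c|z)-\frac{z^\top M_lz}{\lambda_l(z)^2}\Big|\lesssim r_l,\qquad r_l=\frac1L+e_j^\nu+\frac{e_j^3}{h^2}.
\end{equation}

\emph{Step 4: balancing.} Put $R=F-\hat F$. Since $\int_0^1(\hat Q-Q)(u|z)\,du=\int_0^1R(c|z)\,dc$,
\[
\hat\Sigma(\hat\beta_{\rm aug}-\beta)=\frac1N\sum_iZ_i\Big(\int_0^1R(c|Z_i)\,dc-\hat\omega_iR(C_i|Z_i)\Big)-\frac1N\sum_iZ_i\hat\omega_i\big(\Delta_i-F(C_i|Z_i)\big).
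\]
The weights are bounded and do not use the indicators of the third part. The last term therefore has expected norm $\lesssim n^{-1/2}$.

The set $\{c:\hat F(c|z)\in I_l\}$ has length $\lambda_l(z)/L$. By \eqref{eq:quad}, the norm of the first term is
\[
\lesssim\sum_l\|M_l\|\,\|\Gamma_l(\hat\omega)\|+\sum_lr_l\Big(\frac1L+\frac1N\sum_i\one\{\hat U_i\in I_l\}\Big).
\]
The last bracket has expectation at most $K/L$. The summands of $\Gamma_l(\omega^*)$ are independent and centered, with second moments at most $Kd^3/L$. As $\omega^*$ is feasible in Stage 3,
\[
E\sum_l\|\Gamma_l(\hat\omega)\|^2\le\frac1n+E\sum_l\|\Gamma_l(\omega^*)\|^2\lesssim\frac1n.
\]
Apply the Cauchy--Schwarz inequality, average over the first two parts, and use \eqref{eq:moment} and \eqref{eq:chernoff}. This gives
\[
E\|\hat\beta_{\rm aug}-\beta\|\lesssim n^{-1/2}+(Lh^{2\nu}/n)^{1/2}+L^{-1}+h^{\nu^2}+h^{3\nu-2}.
\]
Finally, $Lh^{2\nu}\le Kn^{1/2-2/3}$, and $3\nu-2\ge\nu^2$ for $1\le\nu\le2$. The result follows.
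\end{proof}

\subsection{Proof of Lemma~\ref{lem:leak}}\label{app:leak}

\begin{proof}
For fixed $v$,
\[
\prod_i(g_v+S_v)(X_i)=\prod_ig_v(X_i)\cdot\sum_A\prod_{i\in A}\frac{S_v}{g_v}(X_i).
\]
Under $P_v$, the function $S_v/g_v$ has mean zero and second moment at most $2\delta/m$. The terms of the sum are therefore orthogonal in $L_2(P_v^m)$, and those with $|A|>M$ have total squared norm at most
\[
\sum_{l>M}\binom ml(2\delta/m)^l\le\sum_{l>M}(2\delta)^l\le(2\delta)^M.
\]
Dropping them changes the integral against $\mathcal T$ by at most $(2\delta)^{M/2}$.

Now let $|A|\le M$ and fix $(X_i)_{i\in A}$. Let $p_v$ and $p_0$ be the expectations of $\mathcal T$ when the other arguments are drawn from $P_v$ and from $P_0$. The hypothesis, applied to one copy and to two copies of this test, gives $|E_vp_v-p_0|\le\varepsilon$ and $|E_vp_v^2-p_0^2|\le\varepsilon$. Hence $E_v(p_v-p_0)^2\le3\varepsilon$. Since $|S_v|\le1$,
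\[
\Big|E_v\Big[(p_v-p_0)\prod_{i\in A}S_v(X_i)\Big]\Big|\le\sqrt{3\varepsilon}.
\]
Integrate over $(X_i)_{i\in A}$. This shows that the factor $\prod_{i\notin A}g_v(X_i)$ in the term indexed by $A$ can be replaced by $1$ at a cost of $\sqrt{3\varepsilon}$. There are at most $(m+1)^M$ such terms.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\begin{proof}
We construct two mixtures of laws whose means are separated, and show that no circuit of polynomial size distinguishes them. The random signs of Remark~\ref{rem:RR} are replaced by CLWE phases, which are compatible with (A4). Throughout, $n$ is large.

\emph{Step 1: the construction.} Put
\[
k=\lfloor n^{\epsilon/10}\rfloor,\qquad B=\Big\lfloor\frac d{k+1}\Big\rfloor,\qquad J=4\big\lceil(n/B)^{1/(2\nu+1)}\big\rceil,\qquad h=\frac1J,
\]
\[
\Lambda=\lceil k^2h^{-s}\rceil,\qquad a=\frac1k\Big(\frac h\Lambda\Big)^\nu,\qquad\mu=\frac{nh}B.
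\]
Since $B\ge d/(4k)$ and $\frac18\le h(n/B)^{1/(2\nu+1)}\le1$, we have
\begin{equation}\label{eq:params}
\mu h^{2\nu}\le1,\qquad\mu\ge n^{2\epsilon/3}/8,\qquad a\ge\frac{(d/n)^{\nu^2/(2\nu+1)}}{Kk^6}.
\end{equation}

Divide the first $B(k+1)$ coordinates into $B$ blocks of length $k+1$. Draw a block $b$ uniformly, and draw $y$ from $N(0,I_k)$ conditioned on $\|y\|\le2\sqrt k$. Let $Z$ equal $\frac12\sqrt B(1,y)$ in block $b$ and zero in the other blocks. Fill any remaining coordinates with independent fair signs $\pm1/2$. Then $\|Z\|^2\le d$, and $\Sigma$ is diagonal with entries $1/4-o(1)$, so (A3) holds. Also $\|EZ\|=1/2$.

Fix infinitely differentiable functions $\phi$, $\psi$ and $\chi$ with compact support, such that
\begin{itemize}
\item $\phi(r)=r$ for $|r|\le6$;
\item $\psi$ is supported in $(0,1)$ and equals $1$ on $[1/4,3/4]$;
\item $\chi$ is supported in $(1/4,3/4)$ and $\int\chi=1$.
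\end{itemize}
For small $|\varrho|$, let $\xi(t,\varrho)$ be the solution of $\xi+\varrho\psi(\xi)=t$. It is an increasing bijection of $[0,1]$ in $t$, and each of its partial derivatives is bounded near $\varrho=0$.

A \emph{cell} is a pair $(b,j)$ with $J/4\le j<3J/4$. Give each cell an independent secret $v=w+G$, where $w$ is uniform on the sphere of radius $\sqrt k$ and $G\sim N(0,I_k)$ is independent of $w$. For $z$ in block $b$ and $c=h(j+t)$ with $t\in[0,1)$, use the secret of $(b,j)$ to define
\[
x=\ip vy,\qquad\xi=\xi\big(t,k\phi(x/k)/\Lambda\big),\qquad\Phi=2\pi(\Lambda t-x),
\]
\begin{equation}\label{eq:hard}
g(c|z)=1+\tfrac12\cos\Phi,\qquad F^\pm(c|z)=h(j+\xi)\pm a\chi(\xi)\big(\cos\Phi-\tfrac14\big).
\end{equation}
For $c\notin[1/4,3/4)$, put $g=1$ and $F^\pm=c$. As $\Lambda$ is an integer, $g(\cdot|z)$ integrates to $h$ on each interval $[hj,h(j+1))$. Furthermore,
\begin{equation}\label{eq:small}
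|F^\pm(c|z)-c|\le K(hk/\Lambda+a)\le Kh^\nu/k.
\end{equation}
For any values of the secrets, we thus obtain a law of $(Z,C,\Delta)$ by letting $\Delta$ be Bernoulli with mean $F^\pm(C|Z)$. Let $\mathbb P^\pm$ be the law of $n$ observations, averaged over the secrets.

\emph{Step 2: membership and separation.} With probability $1-o(1)$, all secrets have norm at most $3\sqrt k$. Assume this during the present step. Then $|x|\le6k$, so $k\phi(x/k)=x$. Let $F^0(c|z)=h(j+\xi)$ on $[1/4,3/4)$, and $F^0(c|z)=c$ elsewhere. On the cells, its inverse is
\[
Q^0\big(h(j+\xi)\,|\,z\big)=h\big(j+\xi+\psi(\xi)\ip vy/\Lambda\big).
\]
At every level this is affine in $y$ within each block, and hence linear in $z$. Where $\chi(\xi)\ne0$ we have $\xi=t-x/\Lambda$, and so $\Phi=2\pi\Lambda\xi$. Consequently $F^\pm=H^\pm\circ F^0$, where
\[
H^\pm\big(h(j+\xi)\big)=h(j+\xi)\pm a\chi(\xi)\big(\cos2\pi\Lambda\xi-\tfrac14\big)
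\]
on $[1/4,3/4)$, and $H^\pm$ is the identity elsewhere. Note that $H^\pm$ does not depend on $z$.

The functions $F^0(\cdot|z)$ and $H^\pm$ are smooth, and
\begin{align*}
|\partial_cF^0-1|&\le Kh^s/k,&|\partial_c^2F^0|&\le Kh^{s-1}/k,\\
|(H^\pm)'-1|&\le K(h/\Lambda)^s/k,&|(H^\pm)''|&\le K(h/\Lambda)^{s-1}/k.
\end{align*}
The $s$-H\"older constant of a function $q$ is at most $2\|q\|_\infty^{1-s}\|q'\|_\infty^s$. Both first derivatives therefore have H\"older constant $O(1/k)$. By the chain rule, $F^\pm(\cdot|z)$ is a distribution function whose density is $1+O(1/k)$, with H\"older constant $O(1/k)$. Its quantile function $Q^0((H^\pm)^{-1}(u)|z)$ is linear in $z$. Drawing $T$ from $F^\pm$, conditionally independently of $C$, thus gives a law in $\mathcal P_{d,s}$.

Since $Ey=0$, the mean of $T$ under $F^0$ is $1/2$. Each block has $J/2$ cells, and $dt=d\xi$ on the support of $\chi$. Hence, under $F^\pm$,
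\begin{equation}\label{eq:sep}
\ip\beta{EZ}=E[T]=\frac12\mp\frac a2\int_0^1\chi(\xi)\big(\cos2\pi\Lambda\xi-\tfrac14\big)d\xi=\frac12\pm\frac a8(1+o(1)).
\end{equation}

\emph{Step 3: reduction to one cell.} Condition on the block, the index $\lfloor C/h\rfloor$ and the extra signs of every observation. Their law depends neither on the secrets nor on the choice of $\pm$. By \eqref{eq:params} and Chernoff's inequality, with probability $1-o(1)$ every cell contains at most $2\mu$ observations, and we restrict attention to this case. Under $\mathbb P^\pm$, the data in different cells are now independent, and the data outside the cells have the same law for both signs.

Fix a cell with $m\le2\mu$ observations $X_i=(y_i,t_i,\Delta_i)$. Let $P_0$ be the law under which $y$ is the truncated Gaussian vector above, $t$ is uniform and independent of $y$, and $\Delta$ is Bernoulli with mean $c=h(j+t)$. Given $v$, the $X_i$ are independent with $P_0$-density $g_v+S_v^\pm$, where
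\[
g_v=1+\tfrac12\cos\Phi,\qquad S_v^\pm=g_v\,(F^\pm-c)\,\frac{\Delta-c}{c(1-c)}.
\]
We have $\int S_v^\pm\,dP_0=0$. By \eqref{eq:params} and \eqref{eq:small}, $m\|S_v^\pm\|_\infty^2\le K/k^2\le1/k$.

Let $\mathcal T$ be a test of $X_1,\dots,X_m$ that is computed from the digits of the corresponding $(Z_i,C_i,\Delta_i)$ by a circuit of size at most a fixed polynomial in $n$, and hence in $k$. We claim that, for every fixed $M$, its acceptance probabilities under the two signs differ by at most
\begin{equation}\label{eq:cell}
2(2/k)^{M/2}+\text{a negligible term},
\end{equation}
uniformly over such tests and over cells.

\emph{Step 4: the monitoring times are pseudorandom.} Given pairs $(y,\zeta)$, draw a single $G\sim N(0,I_k)$. For each pair, draw $t$ from the density
\[
1+\cos2\pi\big(\Lambda t-\zeta-\ip Gy\big),\qquad t\in[0,1),
\]
and then draw $\Delta$ with mean $c$. Null pairs give samples from $P_0$. CLWE pairs give samples from $P_v=g_vP_0$ with $v=w+G$, because $E\cos2\pi e=1/2$ and $E\sin2\pi e=0$. These statements hold up to the truncation of $y$, which has exponentially small probability. The sampling can be done in polynomial time with exponentially small numerical error. As $t$ and the coordinates of $y$ have bounded densities, this error changes the digits read by the test with negligible probability.

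The tests in Lemma~\ref{lem:leak} have circuits of polynomial size, since fixed arguments enter only through polynomially many digits. The random bits of the reduction can be fixed by averaging. By (H), the hypothesis of the lemma therefore holds with a negligible $\varepsilon$. This $\varepsilon$ is uniform, because (H) may be applied to the most successful circuit of the given size for each $k$. Apply the lemma to both signs with $\delta=1/k$. The number of sets $A$ with $|A|\le M$ is polynomial in $k$. To prove \eqref{eq:cell}, it remains to show that for each such $A$,
\begin{equation}\label{eq:osc}
\int\Big|E_v\prod_{i\in A}S_v^+(X_i)-E_v\prod_{i\in A}S_v^-(X_i)\Big|\,dP_0^m\quad\text{is negligible.}
\end{equation}

\emph{Step 5: the low-order moments agree.} By \eqref{eq:hard},
\[
S_v^\pm=\frac{\Delta-c}{c(1-c)}\big(1+\tfrac12\cos\Phi\big)\Big\{h(\xi-t)\pm a\chi(\xi)\big(\cos\Phi-\tfrac14\big)\Big\}=\sum_{l=-2}^2q_l^\pm(t,\Delta,x/k)\,e^{\mathrm il\Phi}.
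\]
The coefficients $q_l^\pm$, and their derivatives of any fixed order in the last argument, are bounded uniformly in $n$. The trigonometric polynomial $(1+\frac12\cos\Phi)(\cos\Phi-\frac14)$ has constant Fourier coefficient zero, so $q_0^+=q_0^-$.

Expand the two products in \eqref{eq:osc} over $(l_i)\in\{-2,\dots,2\}^A$. The terms with all $l_i=0$ cancel. For any other term, put $\eta=\sum_{i\in A}l_iy_i$. Before truncation, $\eta$ is a centered Gaussian vector with covariance $(\sum_il_i^2)I_k\succeq I_k$. Thus $\|\eta\|\ge\sqrt k/2$ outside an event of negligible probability, and on that event the term is bounded by a constant.

Suppose that $\|\eta\|\ge\sqrt k/2$. Condition on $w$ and on the component of $G$ orthogonal to $\eta$, and let $r=\ip G\eta/\|\eta\|$, which is standard normal. Each $x_i/k$ is an affine function of $r$ with slope at most $2/\sqrt k$ in absolute value. Up to a factor of modulus one, the conditional expectation of the term is
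\[
\frac1{\sqrt{2\pi}}\int_{\mathbb R}\Psi(r)\,e^{-r^2/2}\,e^{-2\pi\mathrm i\|\eta\|r}\,dr,\qquad\Psi(r)=\prod_{i\in A}q^\pm_{l_i}(t_i,\Delta_i,x_i/k).
\]
Each derivative of $\Psi$ is bounded by a constant that depends only on its order and on $M$. Integrating by parts $R$ times shows that the integral is $O(k^{-R/2})$, for every fixed $R$. This proves \eqref{eq:osc}, and hence \eqref{eq:cell}.

\emph{Step 6: conclusion.} Let $\hat\beta$ run in polynomial time, and consider the test that compares $\ip{\hat\beta}{EZ}$, computed to accuracy $a/100$, with $1/2$. Under the conditioning of Step 3, pass from $\mathbb P^+$ to $\mathbb P^-$ by changing the sign in one nonempty cell at a time. In each of these at most $n$ steps, condition also on the data outside the cell and on the random bits of the estimator. What remains is a test to which \eqref{eq:cell} applies. Taking $M>20/\epsilon$, we find that the acceptance probabilities under $\mathbb P^+$ and $\mathbb P^-$ differ by $o(1)$.

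The test therefore returns the wrong sign with probability at least $1/2-o(1)$ under one of the two mixtures. By Step 2, it does so with probability at least $1/3$ under some law in $\mathcal P_{d,s}$ that satisfies \eqref{eq:sep}. A wrong sign implies $|\ip{\hat\beta-\beta}{EZ}|\ge a/16$, and hence $\|\hat\beta-\beta\|\ge a/8$. By \eqref{eq:params}, $a/16\ge n^{-\epsilon}(d/n)^{\nu^2/(2\nu+1)}$ for large $n$. The law of $Z$ was fixed throughout, and the argument applies unchanged to any polynomial-time estimator of $E[T]$ in place of $\ip{\hat\beta}{EZ}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}\label{app:cor}

\begin{proof}
Theorems~\ref{thm:rec} and~\ref{thm:aug} show that $\alpha(s)$ is attainable. By Theorem~\ref{thm:stat}, no exponent above $1/2$ is attainable. Suppose that some $\alpha>\nu^2/(2\nu+1)$ is attainable, with constant $A$ in Definition~\ref{def:attain}. Choose $\epsilon\in(0,1/2)$ with $(A+1)\epsilon<\alpha-\nu^2/(2\nu+1)$, and let $d=\lceil n^\epsilon\rceil$. Then $Ad^An^{-\alpha}=o(n^{-\epsilon-\nu^2/(2\nu+1)})$, which contradicts Theorem~\ref{thm:hard}. Finally, $(1+s)^2/(3+2s)\ge1/2$ if and only if $2s^2+2s\ge1$, that is, if and only if $s\ge(\sqrt3-1)/2$.
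\end{proof}

\end{document}
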